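# A Short Rescaling Proof of the Degeneracy of Fairness Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bendekgey and Sudderth that fairness surrogates can drive a penalized training objective to $-\infty$. The original proof differentiates the objective and tracks its gradient through several cases. We instead divide the objective by the growing weight and take one limit, example by example. This recovers all five forms of the theorem, with identical thresholds and no added hypotheses. It also applies to any direction in the output weights, and for the standard surrogates it identifies exactly when the objective is bounded below.

## 1 Introduction

Classifiers used in hiring, lending, and criminal justice are often required to treat protected groups alike. *Demographic parity* (DP) asks for equal acceptance rates, while *equality of opportunity* (EO) [5] asks for equal rates of one kind of error. These rates are discontinuous in the model parameters, so training usually replaces them with a continuous *surrogate*, whose between-group difference is added to the loss as a penalty.

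Bendekgey & Sudderth [3] showed that this penalty can overwhelm the loss. Once its multiplier exceeds an explicit threshold, moving a single output weight sends the objective to $-\infty$. Their main result is this *degeneracy* theorem, stated for non-negative features under DP and EO (their Theorems 1–2). Their supplement extends it to signed features and label-dependent surrogates (Theorems 4, 5, and 7), and bounds the thresholds from below (Theorems 3 and 6).

We derive all of the degeneracy results from one observation. At large scale, cross-entropy looks like the perceptron loss, and the surrogate looks like a linear function with one kink. Each threshold is the ratio of the loss incurred to the penalty saved in this piecewise linear problem. The proof of the main theorem consists of Eq. (2), Lemma 1, and one substitution, and it uses no result of [3]. For ease of comparison, our Theorems 1–7 carry the same numbers as theirs.

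## 2 Background: Penalized Fair Classification

The training set $\mathcal D$ contains $N$ examples $(\mathbf x,s,y)$, with group $s\in\{a,b\}$ and label $y\in\{0,1\}$. The classifier's score is $f_\theta(\mathbf x)=\mathbf w^T\Phi(\mathbf x)$, where the representation $\Phi$ may be learned and the output weights $\mathbf w$ are unconstrained. A score $r$ incurs the cross-entropy loss

$$\mathcal L(r,y)=\log(1+e^r)-yr .$$

Let $\mathbb E$ denote the average over $\mathcal D$. Let $\mathbb E_s$ denote the average over the members of group $s$ that the fairness criterion compares: all of them for DP, and those with $y=0$ for EO. Both compared sets are assumed non-empty.

The fraction of examples with group $s$ and label $y$ is $p_{sy}$, and the mean of the feature $\Phi(\mathbf x)_j$ over these examples is $\mu_{jsy}$. A dot means that an index is unrestricted, as in $p_{\cdot y}$ or $\mu_{js\cdot}$. Means over empty sets are taken to be zero.

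### 2.1 Surrogates and Their Slopes

A surrogate $g:\mathbb R\to\mathbb R$ and a multiplier $\lambda\ge0$ define the Lagrangian

$$\mathcal L_{g,\lambda}(\theta)=\mathbb E\big[\mathcal L(f_\theta(\mathbf x),y)\big]+\lambda\Big(\mathbb E_a\big[g(f_\theta(\mathbf x))\big]-\mathbb E_b\big[g(f_\theta(\mathbf x))\big]\Big).\tag{1}$$

As in [3], $g$ is continuous and non-decreasing, and has finite limiting slopes $\delta_g^\pm=\lim_{r\to\pm\infty}g'(r)$. We use only two consequences of these hypotheses:

$$\lim_{r\to\pm\infty}\frac{g(r)}{r}=\delta_g^\pm,\qquad \delta_g^\pm\ge0.\tag{2}$$

The second follows from monotonicity. For the first, given $\varepsilon>0$, choose $R$ so that $|g'-\delta_g^+|\le\varepsilon$ on $[R,\infty)$. The mean value theorem gives $|g(r)-g(R)-\delta_g^+(r-R)|\le\varepsilon(r-R)$ for $r>R$. Divide by $r$, let $r\to\infty$, and then let $\varepsilon\to0$. The limit at $-\infty$ is symmetric.

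Standard choices are the linear surrogate $r$ and the ReLU $\max(r,0)$ [12], and the log-sigmoid $\log(1+e^r)$ and sigmoid $1/(1+e^{-r})$ [3].

### 2.2 Other Related Work

**Recession Functions.** The limit of $F(\mathbf w+t\mathbf v)/t$ is the *recession function* of convex analysis [8, §8], and related asymptotic functions are used for non-convex problems [2]. We borrow this classical idea. Since (1) need not be convex, we compute the limit directly.

**Existence of Maximum Likelihood Estimates.** Silvapulle [9] and Albert & Anderson [1] characterize when logistic regression has a finite optimum, and Geyer [4] treats exponential families through directions of recession. There the loss is non-negative, and the question is whether its infimum is attained. A fairness penalty can make the infimum $-\infty$.

**Analyses of Fairness Surrogates.** Lohaus et al. [7] show that satisfying a relaxed constraint need not make a classifier fair, and Yao et al. [11] relate this gap to examples with large margins. Song et al. [10] study consistency and calibration. For logistic loss with a linear penalty, they use a tail expansion to show that the conditional risk at a single input is bounded below when a shifted class probability lies in $[0,1]$. Sec. 4.2 gives a related criterion for an entire model on a finite sample.

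**Negative Risks.** Kiryo et al. [6] address a similar failure in positive-unlabeled learning, where flexible models exploit a negatively weighted loss term.

## 3 A Rescaling Framework for Relaxations

We hold $\Phi$ fixed and write the Lagrangian as a function of the output weights alone.

### 3.1 The Lagrangian at Large Scale

Let $\bar g(r)=\delta_g^+\max(r,0)+\delta_g^-\min(r,0)$. If $z$ assigns a real number to each example, define its predictive *cost* and its penalty *gain* by

$$C(z)=\mathbb E\big[\max(z,0)-yz\big],\qquad G(z)=\mathbb E_b\big[\bar g(z)\big]-\mathbb E_a\big[\bar g(z)\big].\tag{3}$$

In the next lemma the surrogate may depend on the label. In that case each example uses its own $g_y$ in (1) and its own $\bar g_y$ in (3).

**Lemma 1** (Rescaling). *Fix weights $\mathbf w$ and a direction $\mathbf v$, and let $z=\mathbf v^T\Phi(\mathbf x)$. Then*

$$\lim_{t\to\infty}\frac{\mathcal L_{g,\lambda}(\mathbf w+t\mathbf v)}{t}=C(z)-\lambda G(z).\tag{4}$$

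*In particular, if $G(z)>0$ and $\lambda>C(z)/G(z)$, then $\mathcal L_{g,\lambda}(\mathbf w+t\mathbf v)\to-\infty$.*

**Proof.** An example has score $r=\mathbf w^T\Phi(\mathbf x)+tz$, so $r/t\to z$. Since $0\le\log(1+e^r)-\max(r,0)\le\log2$, its loss satisfies $\mathcal L(r,y)/t\to\max(z,0)-yz$.

If $z\neq0$, then $r$ diverges with the sign of $z$, and (2) gives $g(r)/t=(g(r)/r)(r/t)\to\bar g(z)$. If $z=0$, then $g(r)$ is constant and $g(r)/t\to0=\bar g(z)$. Taking the finite averages in (1) gives (4). $\square$

### 3.2 Degeneracy Thresholds

The main theorem of [3] is the case where $\mathbf v$ lies along a coordinate axis. All parameters other than $\mathbf w_j$ are held at arbitrary fixed values.

**Theorem 1** (Degeneracy for DP [3]). *Let the criterion be DP, and let feature $j$ be non-negative on $\mathcal D$.*

*(1) Suppose $\delta_g^-\ne0$ and $\mu_{ja\cdot}>\mu_{jb\cdot}$. Then $\mathcal L_{g,\lambda}\to-\infty$ as $\mathbf w_j\to-\infty$, whenever*
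$$\lambda>\lambda_j^*=\frac{\mu_{j\cdot1}\,p_{\cdot1}}{\delta_g^-(\mu_{ja\cdot}-\mu_{jb\cdot})}.$$

*(2) Suppose $\delta_g^+\ne0$ and $\mu_{ja\cdot}<\mu_{jb\cdot}$. Then $\mathcal L_{g,\lambda}\to-\infty$ as $\mathbf w_j\to+\infty$, whenever*
$$\lambda>\lambda_j^*=\frac{\mu_{j\cdot0}\,p_{\cdot0}}{\delta_g^+(\mu_{jb\cdot}-\mu_{ja\cdot})}.$$

**Theorem 2** (Degeneracy for EO [3]). *Both parts of Theorem 1 hold for EO when $\mu_{ja\cdot},\mu_{jb\cdot}$ are replaced by $\mu_{ja0},\mu_{jb0}$.*

**Proof of Theorems 1 and 2.** Let $\phi=\Phi(\mathbf x)_j\ge0$, so that $\mathbb E_s[\phi]$ is $\mu_{js\cdot}$ for DP and $\mu_{js0}$ for EO. The directions $\mathbf v=\pm\mathbf e_j$ have $z=\pm\phi$, and (3) reads

$$\begin{aligned}
C(-\phi)&=\mathbb E[y\phi]=\mu_{j\cdot1}\,p_{\cdot1}, & G(-\phi)&=\delta_g^-\big(\mathbb E_a[\phi]-\mathbb E_b[\phi]\big),\\
C(\phi)&=\mathbb E[(1-y)\phi]=\mu_{j\cdot0}\,p_{\cdot0}, & G(\phi)&=\delta_g^+\big(\mathbb E_b[\phi]-\mathbb E_a[\phi]\big).
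\end{aligned}$$

In each part the hypotheses say that $G>0$ and $\lambda>C/G$, so Lemma 1 applies. $\square$

For $\lambda<\lambda_j^*$ the limit (4) is positive, and the Lagrangian tends to $+\infty$ along the same ray. The thresholds therefore cannot be lowered. Lemma 1 already allows signed features and label-dependent surrogates, so the general Theorems 4, 5, and 7 need no further analysis. The supplement writes out their constants.

### 3.3 Related Work: The Gradient Proof

The only earlier proof that we know is the original one [3, Supplement B]. It computes $\partial\mathcal L_{g,\lambda}/\partial\mathbf w_j$, splits the resulting sums by label, group, and feature sign, and finds the limit of each piece. This takes two gradient formulas (Eqs. 3 and 8 there) and four limit calculations (Eqs. 4, 5, 9, and 10), with EO treated by analogy. Divergence is then inferred from the non-zero limiting derivative.

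Both proofs rest on the linear growth of the objective, and we owe that insight to [3]. Measuring the growth by function values removes the gradient formulas altogether. Keeping the direction arbitrary merges the four limit calculations into one, which also covers EO. The mean value theorem, implicit in the last step of the gradient proof, is applied here only to the scalar function $g$.

## 4 Consequences for Logistic and Related Relaxations

The quantities $C$ and $G$ also show when degeneracy cannot occur. These results are not needed for Theorems 1–2, and their proofs are in the supplement.

### 4.1 Safe Multipliers for Equality of Opportunity

The log-sigmoid and ReLU surrogates both have $\delta_g^-=0$, which keeps their EO thresholds away from zero.

**Theorem 3** (Threshold bound [3]). *If $\delta_g^-=0$, every threshold given by Theorem 2 satisfies $\lambda_j^*\ge p_{b0}/\delta_g^+$.*

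The bound is attained by a feature that indicates the examples with $s=b$ and $y=0$, since it has $C=p_{b0}$ and $G=\delta_g^+$.

### 4.2 The Exact Threshold

As noted in [3], the coordinate conditions are sufficient for degeneracy but not necessary. Allowing all directions closes this gap whenever $g-\bar g$ is bounded, as it is for all four surrogates of Sec. 2.1. Let $\mathcal Z$ be the set of score vectors $(f_\theta(\mathbf x))_{\mathcal D}$ that the model can produce, with $\Phi$ either fixed or learned.

**Proposition 1** (Exact threshold). *Suppose $g-\bar g$ is bounded. For either criterion, $\mathcal L_{g,\lambda}$ is bounded below over all parameters if and only if*

$$\lambda\le\lambda^\dagger=\inf\big\{C(z)/G(z):z\in\mathcal Z,\ G(z)>0\big\},$$

*where $\inf\emptyset=\infty$.*

This threshold can be smaller than $\min_j\lambda_j^*$. Take DP with the linear surrogate and six examples, with labels $1,1,0$ in group $a$ and $0,0,1$ in group $b$. Let the first feature equal 1 everywhere, and let the second equal 1 on group $a$ and 2 on group $b$. Theorem 1 applies only to the second feature, and gives $\lambda_2^*=5/6$. The direction $\mathbf e_2-\mathbf e_1$ has $C=1/3$ and $G=1$, so every $\lambda>1/3$ is already degenerate.

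## 5 Discussion

The degeneracy thresholds of Bendekgey & Sudderth are all values of one ratio, $C/G$, which appears when the Lagrangian is rescaled along a ray. A single limit handles both fairness criteria, both directions, signed features, and label-dependent surrogates.

**Limitations.** Like the original theorems, these results concern the objective without weight regularization. They show that a diverging direction exists, but not that a particular optimizer will follow it. Proposition 1 alone needs the extra assumption that $g-\bar g$ is bounded.

## References

[1] A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71(1):1–10, 1984.

[2] A. Auslender and M. Teboulle. *Asymptotic Cones and Functions in Optimization and Variational Inequalities*. Springer, 2003.

[3] H. Bendekgey and E. B. Sudderth. Scalable and stable surrogates for flexible classifiers with fairness constraints. In *NeurIPS*, 2021.

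[4] C. J. Geyer. Likelihood inference in exponential families and directions of recession. *Electronic Journal of Statistics*, 3:259–289, 2009.

[5] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NeurIPS*, 2016.

[6] R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. In *NeurIPS*, 2017.

[7] M. Lohaus, M. Perrot, and U. von Luxburg. Too relaxed to be fair. In *ICML*, 2020.

[8] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[9] M. J. Silvapulle. On the existence of maximum likelihood estimators for the binomial response models. *Journal of the Royal Statistical Society B*, 43(3):310–313, 1981.

[10] C. Song, Y. Yang, X. Chang, X. Lu, and Y. Liu. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613, 2026.

[11] W. Yao, Z. Zhou, Z. Li, B. Han, and Y. Liu. Understanding fairness surrogate functions in algorithmic fairness. *Transactions on Machine Learning Research*, 2024.

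[12] M. B. Zafar, I. Valera, M. Gomez-Rodriguez, and K. P. Gummadi. Fairness constraints: A flexible approach for fair classification. *Journal of Machine Learning Research*, 20(75):1–42, 2019.

# Supplement

## A General Conditions for Degeneracy

Now let $\phi=\Phi(\mathbf x)_j$ take either sign. Let $\gamma_{jsy}$ and $\eta_{jsy}$ be the means of $\max(\phi,0)$ and $\min(\phi,0)$ over the examples with group $s$ and label $y$, with dots used as before. Set $p_{y|s}=p_{sy}/p_{s\cdot}$ and

$$\alpha^+=\gamma_{j\cdot0}\,p_{\cdot0}-\eta_{j\cdot1}\,p_{\cdot1},\qquad \alpha^-=\gamma_{j\cdot1}\,p_{\cdot1}-\eta_{j\cdot0}\,p_{\cdot0}.$$

The general degeneracy theorems of [3] share the following conclusion, read with all upper or all lower signs:

$$\text{if }\beta^\pm>0\text{ and }\lambda>\lambda_j^*=\frac{\alpha^\pm}{\beta^\pm},\quad\text{then}\quad\lim_{\mathbf w_j\to\pm\infty}\mathcal L_{g,\lambda}(\theta)=-\infty.\tag{5}$$

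**Theorem 4** (Signed features, DP [3]). *For DP, (5) holds with*
$$\beta^\pm=\pm\big[\delta_g^\pm(\gamma_{jb\cdot}-\gamma_{ja\cdot})+\delta_g^\mp(\eta_{jb\cdot}-\eta_{ja\cdot})\big].$$

**Theorem 5** (Signed features, EO [3]). *For EO, (5) holds with*
$$\beta^\pm=\pm\big[\delta_g^\pm(\gamma_{jb0}-\gamma_{ja0})+\delta_g^\mp(\eta_{jb0}-\eta_{ja0})\big].$$

**Theorem 6** (Threshold bound for signed features [3]). *If $\delta_g^-=0$, every threshold in Theorem 5 with a positive denominator is at least $p_{b0}/\delta_g^+$.*

**Theorem 7** (Two surrogates, DP [3]). *Let examples with label $y$ use a surrogate $g_y$ as in Sec. 2.1. For DP, (5) holds with*
$$\beta^\pm=\pm\sum_{y\in\{0,1\}}\Big[\delta_{g_y}^\pm\big(p_{y|b}\gamma_{jby}-p_{y|a}\gamma_{jay}\big)+\delta_{g_y}^\mp\big(p_{y|b}\eta_{jby}-p_{y|a}\eta_{jay}\big)\Big].$$

**Proof of Theorems 4, 5, and 7.** We have the pointwise identities

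$$\begin{aligned}
\max(z,0)-yz&=(1-y)\max(z,0)-y\min(z,0),\\
\bar g(\pm\phi)&=\pm\big[\delta_g^\pm\max(\phi,0)+\delta_g^\mp\min(\phi,0)\big].
\end{aligned}\tag{6}$$

Averaging the first at $z=\pm\phi$ gives $C(\pm\phi)=\alpha^\pm$. Applying $\mathbb E_b-\mathbb E_a$ to the second gives $G(\pm\phi)=\beta^\pm$. For Theorem 7, each $\mathbb E_s$ is split by label with weights $p_{y|s}$. Thus (5) is Lemma 1 with $\mathbf v=\pm\mathbf e_j$. $\square$

**Proof of Theorems 3 and 6.** As in [3], we discard non-negative terms, but here one inequality covers every direction. When $\delta_g^-=0$ we have $\bar g(z)=\delta_g^+\max(z,0)\ge0$. By (6), every term of $C(z)$ is non-negative, and the examples with $s=b$, $y=0$ contribute $p_{b0}\,\mathbb E_b[\max(z,0)]$, where $\mathbb E_b$ is the EO average. Hence

$$G(z)\le\delta_g^+\,\mathbb E_b[\max(z,0)]\le\frac{\delta_g^+}{p_{b0}}\,C(z).$$

If $G(z)>0$, then $\delta_g^+>0$ and $C(z)/G(z)\ge p_{b0}/\delta_g^+$. Take $z=\pm\phi$. $\square$

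## B The Exact Threshold

**Proof of Proposition 1.** If $\lambda>\lambda^\dagger$, some $z=\mathbf v^T\Phi(\mathbf x)$ in $\mathcal Z$ has $G(z)>0$ and $\lambda>C(z)/G(z)$. Lemma 1, applied with this $\Phi$ and $\mathbf v$, shows that the Lagrangian is unbounded below.

Now let $0\le\lambda\le\lambda^\dagger$. Every $z\in\mathcal Z$ satisfies $C(z)\ge\lambda G(z)$: this follows from the definition of $\lambda^\dagger$ if $G(z)>0$, and from $C(z)\ge0$ otherwise. Let $K=\sup_r|g(r)-\bar g(r)|$. For any $\theta$ with score vector $z$, the bound $\log(1+e^r)\ge\max(r,0)$ gives

$$\mathcal L_{g,\lambda}(\theta)\ge C(z)-\lambda G(z)-2\lambda K\ge-2\lambda K.\qquad\square$$
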